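# Trading Ramp Capacity for Foresight in Convex Online Dispatch: Theory and Applications to Learning-Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fleet of generators may be able to serve every scenario in hindsight and still be impossible to operate in real time. We determine, almost exactly, how much extra ramp capacity closes this gap in the worst case. We assume compact convex feasible sets, symmetric ramp limits, a freely chosen initial dispatch, and reversible uncertainty, meaning that operating conditions move at bounded speed in a metric space.

For $n$ generators, multiplying the ramp limits by $(n+1)/2$ always suffices, even for a stateless policy that sees only the current condition. A factor of $n/2$ can be necessary, even with unlimited memory. The upper bound does not depend on the horizon, the uncertainty set, or the number and conditioning of the constraints. With a factor of $n+1$, a learning-augmented algorithm never violates a constraint, and it exactly follows ramp-feasible advice for as long as a clairvoyant operator could take over from that advice.

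We then consider time-invariant convex plants whose demand moves through a convex set in continuous time. Here the worst-case factor is $1$ for one product, at most a universal constant for two products (co-generation), and $\Omega(\sqrt n)$ for three.

# Chapter 1. INTRODUCTION

## 1.1 Motivation

Machine learning (ML) can produce good dispatch decisions quickly, but a grid operator cannot use decisions that violate operational constraints. Ramp constraints make this especially hard to rule out, since a dispatch that is feasible now may leave no feasible dispatch later.

The thesis of Chen [4] approaches this difficulty from two sides. Its first part combines ML advice with a robust algorithm, using a small amount of extra ramp capacity. It assumes that the robust algorithm never violates a constraint, and the combined algorithm can still inherit a fraction of the advice's violations. Its second part trains a model for a co-generation plant. That model is *stateless*, in that it maps current conditions to a dispatch, and it does not account for ramp constraints.

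Three questions lie behind both parts. When does an online algorithm with no violations exist? Can it be stateless? Can it follow good advice exactly? We answer these questions by comparison with an operator who knows the future, using ramp augmentation as the measure of cost.

## 1.2 Related Work

### Online Dispatch with Ramp and Feasibility Constraints

Badiei et al. [2] and Shi et al. [13] bound the cost of online convex optimization under ramp constraints. Feasibility is a separate issue. Lorca et al. [9] show that feasibility in hindsight does not imply feasibility in real time, and they optimize over affine policies. Zhao et al. [17] characterize robust algorithms through safe dispatch sets, and Christianson et al. [6] design a predictive controller that preserves feasibility. Li et al. [8] study a related price of causality in resource procurement. We are not aware of a bound in this literature on the ramp capacity needed under general convex constraints.

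### Enforcing Constraints in ML Models

Gauge maps [16] and repair layers [5] make a model's output feasible for a given dispatch instance. They do not ensure that later, unknown instances remain feasible.

### Convex Body Chasing and Lipschitz Selection

A stateless policy is a Lipschitz selection of the feasible sets. If those sets are Lipschitz in the Hausdorff distance, the Steiner point provides one [11]. We make no such assumption.

Fefferman and Shvartsman [7] prove that a Lipschitz selection in $\mathbb R^n$ exists if one exists on every set of $2^n$ points, losing a factor $\gamma(n)$ that they do not make explicit. Any $N$-point metric embeds in the line with distortion $O(N)$ [10], so their theorem gives a factor $O(2^n\gamma(n))$ for our problem. This is the best earlier bound that we know.

Building on [3], Sellke [12] and Argue et al. [1] give $O(n)$-competitive algorithms for chasing convex bodies. These algorithms use the whole history and control total movement rather than individual steps. Our upper bounds use the averaging behind Sellke's functional Steiner point. The new step is to take an infimum over *all possible histories* before averaging. This removes the dependence on the past and gives a bound on every step.

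## 1.3 Our Contributions

Chapter 2 assumes compact convex feasible sets, symmetric ramp limits and reversible uncertainty.

- With a free initial dispatch, the worst-case augmentation needed to replace foresight lies in $[n/2,(n+1)/2]$, for both online and stateless algorithms. For $n\le2$ it equals $1$ (Proposition 1 and Theorem 1).
- In discrete time with nonnegative convex costs, suppose every scenario has average cost at most $c$ in hindsight. Then a stateless policy has cost at most $(1+\epsilon)c$ at every step, with augmentation $n(1+1/\epsilon)$ (Theorem 2).
- With augmentation $n+1$, a learning-augmented algorithm has no violations and follows safe, ramp-feasible advice exactly. With augmentation $O(n/\delta)$, its distance from any ramp-feasible advice is at most $1+\delta$ times the distance from that advice to the safe set (Theorem 3).

Chapter 3 treats time-invariant convex plants with a convex demand set in continuous time. The dependence on $n$ disappears for one or two products (Theorem 4) and returns for three (Proposition 3).

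## 1.4 Notation

We write $[n]=\{1,\dots,n\}$, and $x^{(i)}$ is the $i$-th entry of $x$. The vectors $e_i$ form the standard basis. The support function of a compact set $K$ is $h_K(z)=\max_{x\in K}\langle z,x\rangle$. Unless stated otherwise, $\|\cdot\|$ is the $\ell_\infty$ norm. Its dual norm is $\|\cdot\|_*$.

# Chapter 2. REPLACING FORESIGHT WITH RAMP AUGMENTATION

We first show that an online algorithm may need $n/2$ times the ramp capacity of a clairvoyant one. We then nearly match this bound with a stateless policy, and extend the result to costs and to ML advice.

## 2.1 Model and Preliminaries

Let $(\Theta,d)$ be a metric space of operating conditions. Each $\theta\in\Theta$ has a nonempty compact convex set $F(\theta)\subset\mathbb R^n$ of feasible dispatches.

A *scenario* $P$ is a finite sequence of conditions $\theta_0,\dots,\theta_T$ at times $\tau_0\le\dots\le\tau_T$ such that
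$$\Delta_t:=\tau_t-\tau_{t-1}\ge d(\theta_t,\theta_{t-1}).$$
Its duration is $|P|=\tau_T-\tau_0$. A *schedule of ramp $r$* for $P$ is a sequence satisfying
$$x_t\in F(\theta_t),\qquad \|x_t-x_{t-1}\|\le r\Delta_t\qquad\text{for all }t. \tag{2.1}$$
The initial dispatch is free. We compare three quantities.

- $R_{\rm off}$ is the least $r$ for which every scenario has a schedule of ramp $r$.
- $R_{\rm on}$ is the infimum of the $r$ for which an online algorithm, choosing $x_t$ from the scenario up to step $t$, always satisfies (2.1).
- $R_{\rm st}$ is the least $r$ for which there is a *stateless policy of ramp $r$*. This is an $r$-Lipschitz map $g$ with $g(\theta)\in F(\theta)$ for all $\theta$.

Clearly $R_{\rm off}\le R_{\rm on}\le R_{\rm st}$. When finite, the first and last are attained by compactness.

### Application to Energy Dispatch

The condition $\theta$ may record demand, weather and equipment status. The set $F(\theta)$ may encode supply-demand balance, generator limits and linearized line limits. Unequal ramp rates are handled by rescaling coordinates.

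In the *discrete-time model*, $\Theta$ is a connected undirected graph with its path metric, and each step takes unit time and moves along at most one edge. Checking these walks is enough to determine $R_{\rm off}$, because any scenario can be filled in with shortest paths.

## 2.2 General Lower Bound on Ramp Augmentation

In our example, any one generator may be taken out of service with $\ell$ steps of notice.

**Proposition 1.** *For all $n,\ell\ge1$ there is a discrete-time instance, with only generator limits and one demand constraint, such that $R_{\rm off}\le1$ and every online algorithm with $W$ steps of lookahead needs ramp at least*
$$\frac{\ell}{\ell+W}\cdot\frac{\lceil n^2/2\rceil}{n}.$$
*In particular, $R_{\rm on}\ge n/2$.*

*Proof of Proposition 1.* The graph has a hub and $n$ legs of $\ell$ edges each. Let $U=\ell\lceil n^2/2\rceil$. The demand $s(\theta)$ is $U$ at the hub and $\ell\lfloor n^2/2\rfloor$ elsewhere. A dispatch is feasible if $x\in[0,U]^n$ and $\mathbf 1^Tx\ge s(\theta)$. At the tip of leg $i$ we also require $x^{(i)}=0$.

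Given a scenario, let $q_i(t)$ be the time between step $t$ and the nearest past or future visit to tip $i$, with $q_i(t)=\infty$ if there is none. Set $x_t^{(i)}=\min\{U,q_i(t)\}$. This has ramp $1$ and respects the generator limits.

If some $q_i(t)\ge U$, the demand is met. Otherwise, sort the times of the $n$ nearest visits as $b_1<\dots<b_n$. They are at least $2\ell$ apart, so
$$\sum_{j=1}^n|\tau_t-b_j|\ge\sum_{j\le n/2}(b_{n+1-j}-b_j)\ge2\ell\sum_{j\le n/2}(n+1-2j)=\ell\lfloor n^2/2\rfloor .$$
If $n$ is odd and $\theta_t$ is the hub, the unpaired middle term adds at least $\ell$. The demand is therefore always met, and $R_{\rm off}\le1$.

Now keep the condition at the hub during steps $0,\dots,W$. The algorithm's first dispatch has $x_0^{(i)}\ge U/n$ for some $i$. Then walk to tip $i$, arriving at step $W+\ell$. Generator $i$ must fall by at least $U/n$ in that time. □

Since $\ell$ is arbitrary, no fixed amount of lookahead improves the worst case.

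## 2.3 Upper Bounds for Stateless Policies

We obtain feasible dispatches by averaging gradients, as in the Steiner point. The function being averaged need not be convex.

**Lemma 1.** *Let $Q\subset\mathbb R^n$ be a convex body and let $K\subset\mathbb R^n$ be nonempty, compact and convex. Suppose $w:Q\to\mathbb R$ satisfies*
$$w(z+u)-w(z)\le h_K(u)\qquad\text{whenever }z,\ z+u\in Q. \tag{2.2}$$
*Then $w$ is Lipschitz, and the mean of $\nabla w$ over $Q$ lies in $K$.*

*Proof of Lemma 1.* Since $K$ is bounded, (2.2) makes $w$ Lipschitz, and hence differentiable almost everywhere. At an interior point of differentiability, $\langle\nabla w(z),u\rangle\le h_K(u)$ for all $u$, so $\nabla w(z)\in K$. The mean lies in $K$ because $K$ is closed and convex. □

### Ramp Limits on Each Generator

**Theorem 1.** *In the model of Section 2.1 with the $\ell_\infty$ norm,*
$$R_{\rm st}\le\frac{n+1}{2}\,R_{\rm off}.$$
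*If $n\le2$, then $R_{\rm st}=R_{\rm off}$.*

*Proof of Theorem 1.* Assume $\rho=R_{\rm off}<\infty$. For a scenario $P$ ending at $\theta$, let $E(P)$ be the set of final dispatches of its schedules of ramp $\rho$. This is a nonempty compact subset of $F(\theta)$. Define
$$w_\theta(z)=\inf\{h_{E(P)}(z):P\text{ ends at }\theta\},\qquad z\in\mathbb R^n .$$
This function is positively homogeneous. It is finite because it lies between $-h_{F(\theta)}(-z)$ and $h_{F(\theta)}(z)$.

For each $P$ we have $h_{E(P)}(z+u)\le h_{E(P)}(z)+h_{F(\theta)}(u)$. Taking infima shows that $w_\theta$ satisfies (2.2) with $K=F(\theta)$.

Next, extend $P$ to a scenario $P'$ by one step to $\theta'$ of duration $d(\theta,\theta')$. Every point of $E(P')$ is within $\rho\, d(\theta,\theta')$ of $E(P)$, so
$$w_{\theta'}(z)\le h_{E(P')}(z)\le h_{E(P)}(z)+\rho\, d(\theta,\theta')\|z\|_1 .$$
Taking the infimum over $P$, and then exchanging $\theta$ and $\theta'$, gives
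$$|w_\theta(z)-w_{\theta'}(z)|\le\rho\, d(\theta,\theta')\|z\|_1. \tag{2.3}$$

Let $g(\theta)$ be the mean of $\nabla w_\theta$ over $[-1,1]^n$. By Lemma 1, $g(\theta)\in F(\theta)$. Let $z$ be uniform on the cube, and let $z_i^\pm$ be $z$ with its $i$-th entry replaced by $\pm1$. Integrating along coordinate $i$ gives
$$g^{(i)}(\theta)=\tfrac12\,\mathbb E\big[w_\theta(z_i^+)-w_\theta(z_i^-)\big].$$
Since $\mathbb E\|z_i^\pm\|_1=1+(n-1)/2$, inequality (2.3) yields
$$|g^{(i)}(\theta)-g^{(i)}(\theta')|\le\frac{n+1}{2}\,\rho\, d(\theta,\theta').$$
This proves the first claim, and the second for $n=1$.

For $n=2$, use instead $g^{(i)}(\theta)=\frac12[w_\theta(e_i)-w_\theta(-e_i)]$. This is the analogue of the center of the rectangular hull, a device used for planar selections in [14]. It has ramp $\rho$ by (2.3). For $u=(\alpha,\beta)$, homogeneity and (2.2) give
$$2\langle u,g(\theta)\rangle=[w_\theta(\alpha e_1)-w_\theta(-\beta e_2)]+[w_\theta(\beta e_2)-w_\theta(-\alpha e_1)]\le2h_{F(\theta)}(u).$$
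Hence $g(\theta)\in F(\theta)$. □

Together with Proposition 1, this places the worst-case values of both $R_{\rm on}/R_{\rm off}$ and $R_{\rm st}/R_{\rm off}$ in $[n/2,(n+1)/2]$. Giving up memory as well as foresight thus adds at most $1/2$ to the worst-case factor.

### General Norms and Total Movement

A similar argument applies when the clairvoyant operator only has to move slowly on average. Write $\operatorname{mov}(x)=\sum_t\|x_t-x_{t-1}\|$.

**Proposition 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$. Suppose there are $\rho,b\ge0$ such that every scenario $P$ has dispatches $x_t\in F(\theta_t)$ with $\operatorname{mov}(x)\le\rho|P|+b$. Then $R_{\rm st}\le n\rho$. In particular, $R_{\rm st}\le nR_{\rm off}$ in every norm.*

*Proof of Proposition 2.* Let $Q$ be the dual unit ball. For $z\in Q$ define
$$w_\theta(z)=\inf_{P\text{ ends at }\theta}\ \max_{x_t\in F(\theta_t)}\big\{\langle z,x_T\rangle-\operatorname{mov}(x)+\rho|P|\big\}.$$
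Up to sign and the term $\rho|P|$, the maximum is the conjugate work function of [12]. The hypothesis gives $w_\theta(z)\ge-h_{F(\theta)}(-z)-b$, so $w_\theta$ is finite. It satisfies (2.2) as before.

For $z\in Q$ we have $\langle z,x_{T+1}\rangle-\|x_{T+1}-x_T\|\le\langle z,x_T\rangle$. Appending one step therefore shows that $|w_\theta-w_{\theta'}|\le\rho\, d(\theta,\theta')$ on $Q$.

Let $g(\theta)\in F(\theta)$ be the mean of $\nabla w_\theta$ over $Q$. Fix $\varphi$ with $\|\varphi\|_*=1$, and let $Y$ be the orthogonal projection of $Q$ onto $\varphi^\perp$. Integrating along chords parallel to $\varphi$ gives
$$\operatorname{vol}_n(Q)\,\langle\varphi,g(\theta)-g(\theta')\rangle\le2\rho\, d(\theta,\theta')\,\|\varphi\|_2\operatorname{vol}_{n-1}(Y).$$
The chord length is concave on $Y$ and equals $2\|\varphi\|_2$ at the origin. Comparison with a cone gives $\operatorname{vol}_n(Q)\ge2\|\varphi\|_2\operatorname{vol}_{n-1}(Y)/n$. Maximizing over $\varphi$ shows that $g$ has ramp $n\rho$. □

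## 2.4 From Average Cost to Cost at Every Step

We now give each condition a continuous convex cost $f_\theta:F(\theta)\to[0,\infty)$. This may be a fuel cost, or the distance to a set of soft constraints, like the constraint violation in [4].

**Theorem 2.** *Consider the discrete-time model in any norm, and let $\rho,c>0$ and $b\ge0$. Suppose every walk with $T$ terms has a schedule of ramp $\rho$ and total cost at most $cT+b$. Then for every $\epsilon>0$ there is a stateless policy $g$ of ramp $n(1+1/\epsilon)\rho$ with $f_\theta(g(\theta))\le(1+\epsilon)c$ for all $\theta$.*

*Proof of Theorem 2.* Put $\bar c=(1+\epsilon)c$. Fix a walk $\theta_1,\dots,\theta_k$ and write $f_j=f_{\theta_j}$.

Given multipliers $\lambda_j\ge0$, repeat $\theta_j$ exactly $N_j=\lfloor\lambda_j\rfloor+1$ times, and let $T=\sum_jN_j$. Take the assumed schedule for this longer walk, and let $x_j$ be its average over block $j$. By convexity,
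$$x_j\in F(\theta_j),\qquad\sum_jN_jf_j(x_j)\le cT+b,\qquad\operatorname{mov}(x)\le\rho T.$$
The last inequality holds because $x$ is the expectation of the subsequence obtained by choosing a uniform step from each block. It follows that
$$\sum_jN_j\big(f_j(x_j)-\bar c\big)+\frac{\epsilon c}{\rho}\operatorname{mov}(x)\le b.$$
Since $f_j\ge0$ and $0<N_j-\lambda_j\le1$, we obtain
$$\sum_j\lambda_j\big(f_j(x_j)-\bar c\big)+\frac{\epsilon c}{\rho}\operatorname{mov}(x)\le b+\bar ck. \tag{2.4}$$

The left side is continuous and convex in $x$, which ranges over a compact convex set, and it is affine in $\lambda$. By the minimax theorem [15], a single $x$ satisfies (2.4) for every $\lambda\ge0$. For this $x$, we have $f_j(x_j)\le\bar c$ for all $j$, and
$$\operatorname{mov}(x)\le(1+1/\epsilon)\rho k+\rho b/(\epsilon c).$$
Every scenario can be filled in to a walk of no greater duration. Proposition 2 therefore applies to the sets $\{x\in F(\theta):f_\theta(x)\le\bar c\}$. □

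## 2.5 A Learning-Augmented Algorithm with No Violations

Call $x$ *$\rho$-safe at $\theta$* if every scenario starting at $\theta$ has a schedule of ramp $\rho$ starting at $x$. Let $G_\rho(\theta)$ be the set of such dispatches. This is a weak requirement, since the schedule may depend on the entire future. Every online algorithm that always satisfies (2.1) with ramp $\rho$ stays in $G_\rho$.

**Lemma 2.** *In the $\ell_\infty$ norm, if $x^*\in G_\rho(\theta^*)$, then some stateless policy $g$ of ramp $(n+1)\rho$ has $g(\theta^*)=x^*$.*

*Proof of Lemma 2.* Replace $F(\theta^*)$ by $\{x^*\}$. By Theorem 1, it suffices to show that the new instance has $R_{\rm off}\le2\rho$.

Extend any scenario so that it starts and ends at $\theta^*$, and cut it at each visit to $\theta^*$. Consider one piece, running over the time interval $[0,H]$ with $H>0$. In the original instance, it has a schedule $y$ of ramp $\rho$ starting at $x^*$. Applying safety to the reversed piece gives a schedule $y'$ of ramp $\rho$ ending at $x^*$. Then
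$$\|y_t-y'_t\|\le\rho\tau_t+\rho(H-\tau_t)=\rho H.$$
The schedule $x_t=(1-\tau_t/H)y_t+(\tau_t/H)y'_t$ is feasible, and it starts and ends at $x^*$. Its steps have length at most $\rho\Delta_t+(\Delta_t/H)\rho H=2\rho\Delta_t$. Concatenating the pieces completes the proof. □

The factor $n+1$ is within a factor $2+2/n$ of optimal. To see this, attach a path of $U$ edges to the hub in Proposition 1, using the non-hub demand along it. The dispatch $U\mathbf 1$ is $1$-safe at the far end. An online algorithm starting there still needs ramp $n/2$.

For $L\ge R_{\rm st}$, define
$$K_L(\theta)=\{g(\theta):g\text{ is a stateless policy of ramp }L\}.$$
These sets are nonempty and convex, and they are compact by Tychonoff's theorem. Every point of $K_L(\theta)$ is within $L\,d(\theta,\theta')$ of $K_L(\theta')$, so they form a *core* in the sense of [7]. Our algorithm projects the advice $a_t$ onto this core, in the manner of a safe dispatch set [17].

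**Algorithm 1: Learning-Augmented Dispatch with Parameters $M\ge L$**

1. Let $x_0$ be a point of $K_L(\theta_0)$ nearest to $a_0$.
2. For $t\ge1$, let $x_t$ be a point nearest to $a_t$ in $\{x\in K_L(\theta_t):\|x-x_{t-1}\|\le M\Delta_t\}$.

**Theorem 3.** *Let $\rho\ge R_{\rm off}$, and take $L=(n+1)\rho$ in the $\ell_\infty$ norm. More generally, in any norm, take any $L\ge R_{\rm st}$ such that $G_\rho(\theta)\subset K_L(\theta)$ for all $\theta$.*

1. *For arbitrary advice, Algorithm 1 satisfies (2.1) with ramp $M$.*
2. *If the advice has ramp at most $L$ and $a_0,\dots,a_t$ are $\rho$-safe, then $x_t=a_t$.*
3. *If the advice has ramp at most $L$ and $M\ge19L/\delta$ with $\delta\in(0,1]$, then at every step*
$$\|x_t-a_t\|\le(1+\delta)\operatorname{dist}\big(a_t,G_\rho(\theta_t)\big).$$

*Proof of Theorem 3.* Theorem 1 and Lemma 2 show that $L=(n+1)\rho$ meets the general condition. The set in step 2 is nonempty by the core property, which proves (1). Claim (2) follows by induction, since $a_t$ belongs to that set.

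For (3), let $\eta_t=\operatorname{dist}(a_t,K_L(\theta_t))$. This is at most the distance to $G_\rho(\theta_t)$, and it satisfies $\eta_{t-1}\le\eta_t+2L\Delta_t$. We show by induction that $\|x_t-a_t\|\le(1+\delta)\eta_t$. The case $t=0$ is immediate.

Choose $x'\in K_L(\theta_t)$ within $L\Delta_t$ of $x_{t-1}$, and let $e=\|x'-a_t\|$. Then
$$e\le(1+\delta)\eta_{t-1}+2L\Delta_t\le(1+\delta)\eta_t+2(2+\delta)L\Delta_t .$$
If $e\le(1+\delta)\eta_t$, we are done. Otherwise, let $p$ be a point of $K_L(\theta_t)$ nearest to $a_t$, and set
$$\mu=\frac{e-(1+\delta)\eta_t}{e-\eta_t},\qquad x''=(1-\mu)x'+\mu p .$$
By convexity, $x''\in K_L(\theta_t)$ and $\|x''-a_t\|\le(1+\delta)\eta_t$. Since $(e+\eta_t)/(e-\eta_t)\le(2+\delta)/\delta$,
$$\|x''-x_{t-1}\|\le L\Delta_t+\mu(e+\eta_t)\le\Big(1+\frac{2(2+\delta)^2}{\delta}\Big)L\Delta_t\le M\Delta_t .$$
So $x''$ is a candidate in step 2, and $x_t$ is at least as close to $a_t$. □

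Part (3) implies that Algorithm 1 rejoins the advice as soon as the advice becomes safe again.

## 2.6 Discussion and Future Work

For a finite graph, polyhedral feasible sets and the $\ell_\infty$ norm, the stateless policies of ramp $L$ form a polytope in $n|\Theta|$ variables. Each step of Algorithm 1 is then one linear program. Another linear program computes $R_{\rm st}$, and so approximates both $R_{\rm on}$ and $R_{\rm off}$ within $(n+1)/2$. We do not give an efficient algorithm for implicitly described uncertainty sets.

Reversibility cannot be dropped. Suppose a condition with $F=[-1,1]$ leads to one of two absorbing conditions, with $F=\{1\}$ and $F=\{-1\}$. Ramp $0$ suffices in hindsight, but ramp $1$ is needed online.

For $n\ge3$, it remains open to close the additive gap of at most $1/2$ between Proposition 1 and Theorem 1.

# Chapter 3. STATELESS DISPATCH FOR CO-GENERATION PLANTS

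The lower bound of Chapter 2 lets generator limits vary with the condition. We now fix the plant and let only its demand vary. A co-generation plant has two products, power and steam. We show that two is the largest number of products for which the required augmentation is bounded independently of $n$.

## 3.1 Model and Preliminaries

A *plant with $m$ products* is a compact convex set $\mathcal P\subset\mathbb R^n\times\mathbb R^m$ of dispatch-output pairs. The demand lies in a compact convex set $S\subset\mathbb R^m$ and moves at speed at most $1$ in some norm. We take $\Theta=S$ and $F(s)=\{x:(x,s)\in\mathcal P\}$, which we assume is nonempty. Time is continuous, in the sense that scenario steps may be arbitrarily short.

If $R_{\rm off}\le\rho$, every $1$-Lipschitz demand curve on a bounded time interval has a feasible $\rho$-Lipschitz dispatch curve, which we call a *lift*. To obtain one, sample the curve, interpolate a schedule linearly inside $\mathcal P$, and apply the Arzelà–Ascoli theorem as the mesh shrinks. The lift can start at any prescribed $\rho$-safe dispatch.

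## 3.2 Upper Bound for One or Two Products

**Theorem 4.** *In the model of Section 3.1, let the ramp norm and the demand norm be arbitrary. If $m=1$, then $R_{\rm st}=R_{\rm off}$. If $m=2$, then*
$$R_{\rm st}\le C\,R_{\rm off}\qquad\text{and}\qquad G_\rho(s)\subset K_{C\rho}(s)\ \text{ for all }s\in S\text{ and }\rho\ge R_{\rm off},$$
*where $C$ is a universal constant.*

For two products, Theorem 3 therefore holds with $L=C\rho$, however many generators the plant has.

The idea is that one trip along the boundary of a planar region determines a policy on the whole region. Thin regions must first be cut into pieces of bounded aspect ratio. We do this with a Whitney-type decomposition, a tool also used in [7]. All implied constants below are universal.

**Lemma 3.** *Let $m=2$, let the demand norm be Euclidean, and let $\rho\ge R_{\rm off}$. Every compact convex $S'\subset S$ of diameter $D$ has a stateless policy of ramp $O(\rho)$. If $x^*$ is $\rho$-safe at some $s^*\in S'$, the policy can be chosen with all values within $O(\rho D)$ of $x^*$.*

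*Proof of Lemma 3.* If $S'$ is a point or a segment, lift a curve that traverses it, after first traveling from $s^*$ if needed. Otherwise, choose coordinates $(u,v)$ in which $[0,D]\times\{0\}$ is a diameter of $S'$. Then $S'$ lies in the strip $0\le u\le D$.

**Step 1: cells.** Let $\omega(u)$ be the length of the vertical chord of $S'$ at $u$. This function is concave, at most $D$, and positive on $(0,D)$. Define
$$\sigma(u)=\max_{u'\in[0,D]}\big(\omega(u')-|u-u'|\big).$$
Then $\sigma$ is $1$-Lipschitz and $\omega\le\sigma\le D$.

Fix a small $\xi>0$. Set $u_0=\xi$, $\sigma_j=\sigma(u_j)$ and $u_{j+1}=u_j+\sigma_j/2$. Stop at the first $J$ with $u_J+\sigma_J/2\ge D-\xi$. Then $\sigma_{j+1}/\sigma_j\in[1/2,3/2]$ and $\sum_j\sigma_j\le3D$. Define the cells
$$S_j=S'\cap\{|u-u_j|\le\sigma_j\}.$$
The part of $S'$ with $u_j\le u\le u_{j+1}$ lies in $S_j\cap S_{j+1}$. The part with $u_J\le u\le D-\xi$ lies in $S_J$.

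Each vertical chord of $S_j$ meets the axis and has length at most $2\sigma_j$. Hence $S_j$ has diameter at most $5\sigma_j$.

The cell also has a vertical chord of length at least $\sigma_j$. Indeed, let $u'$ attain the maximum defining $\sigma_j$. If $|u'-u_j|\le\sigma_j$, use the chord at $u'$. Otherwise, use the point at distance $\sigma_j$ from $u_j$ in the direction of $u'$. By concavity, the chord there has length at least $\sigma_j\,\omega(u')/|u'-u_j|\ge\sigma_j$.

This chord meets the horizontal chord of $S_j$ on the axis, which also has length at least $\sigma_j$. So $S_j$ contains a right triangle with legs $\sigma_j/2$, and hence a disc of radius $\sigma_j/7$. Call its center $o_j$.

Let $p_j(\alpha)$ be the boundary point of $S_j$ in direction $\alpha$ from $o_j$. In polar coordinates $(\lambda,\alpha)$ on the unit disc, define
$$\Phi_j(\lambda,\alpha)=(1-\lambda)o_j+\lambda p_j(\alpha).$$
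The cell is convex and lies between concentric discs whose radii have ratio $35$. Thus $\Phi_j$ is $O(\sigma_j)$-Lipschitz, and its inverse is $O(1/\sigma_j)$-Lipschitz.

**Step 2: one demand curve.** Start at $s^*$ if it is given, and visit the cells in order. In cell $j$, go to $o_j$, then to $p_j(0)$, and then follow $p_j(\alpha)$ for $\alpha\in[0,4\pi]$. With $\alpha$ increasing at a suitable constant rate, the curve is $1$-Lipschitz, and the visit and the transfer to the next cell take time $O(\sigma_j)$. The whole curve takes time $O(D)$. Fix one lift, starting at $x^*$ if it is given.

**Step 3: a policy on each cell.** Let $c_j$ and $y_j(\alpha)$ be the values of the lift at $o_j$ and $p_j(\alpha)$ during the visit to cell $j$. For $\alpha\in[0,2\pi]$, set
$$\bar y_j(\alpha)=\frac{\alpha}{2\pi}\,y_j(\alpha)+\Big(1-\frac{\alpha}{2\pi}\Big)y_j(\alpha+2\pi).$$
Then $\bar y_j(\alpha)\in F(p_j(\alpha))$ and $\bar y_j(0)=\bar y_j(2\pi)$. Moreover, $\bar y_j$ is $O(\rho\sigma_j)$-Lipschitz and stays within $O(\rho\sigma_j)$ of $c_j$. Define
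$$g_j\big(\Phi_j(\lambda,\alpha)\big)=(1-\lambda)c_j+\lambda\bar y_j(\alpha).$$
This is feasible because $\mathcal P$ is convex. The right side is $O(\rho\sigma_j)$-Lipschitz on the disc, so $g_j$ is $O(\rho)$-Lipschitz on $S_j$.

**Step 4: patching.** On the strip $u_j\le u\le u_{j+1}$, interpolate linearly in $u$ from $g_j$ to $g_{j+1}$. On the last strip, use $g_J$.

The values of $g_j$ and $g_{j+1}$ are convex combinations of values of the lift over a time interval of length $O(\sigma_j)$. They therefore differ by $O(\rho\sigma_j)$, while the strip has width $\sigma_j/2$. The patched map is feasible, continuous and $O(\rho)$-Lipschitz on each strip. Hence it is $O(\rho)$-Lipschitz on the convex set $S'\cap\{\xi\le u\le D-\xi\}$. Its values lie within $O(\rho D)$ of the start of the lift.

Finally, let $\xi\to0$. The Arzelà–Ascoli theorem and the closedness of $\mathcal P$ give a policy on $S'$ with the same bounds. □

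*Proof of Theorem 4.* If $m=1$, a lift of the unit-speed traversal of $S$ is itself a stateless policy.

Let $m=2$. After a linear change of variables, the demand norm is within a factor $\sqrt2$ of the Euclidean norm, so we may assume it is Euclidean. Lemma 3 with $S'=S$ gives the first claim.

Now let $x^*\in G_\rho(s^*)$. For each $k\in\mathbb Z$, apply Lemma 3 to $S\cap\{\|s-s^*\|_2\le2^{k+1}\}$. This gives a policy $g_k$ of ramp $O(\rho)$ whose values lie within $O(\rho2^k)$ of $x^*$.

On the annulus $2^k\le\|s-s^*\|_2\le2^{k+1}$, interpolate linearly in the radius from $g_k$ to $g_{k+1}$. The two maps differ by $O(\rho2^k)$ and the annulus has width $2^k$, so the result is $O(\rho)$-Lipschitz there. The pieces agree on common boundaries and tend to $x^*$ as $s\to s^*$. Setting $g(s^*)=x^*$ gives a policy of ramp $O(\rho)$ through $x^*$. □

## 3.3 Lower Bound for Three or More Products

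**Proposition 3.** *For $m\ge3$ and $n\ge4$, there is a polyhedral plant, with the $\ell_\infty$ ramp norm and Euclidean demand in the unit ball, such that*
$$R_{\rm on}\ge1\qquad\text{and}\qquad R_{\rm off}\le48\,n^{-1+1/(m-1)}.$$
*In particular, three products can require augmentation $\sqrt n/48$.*

*Proof of Proposition 3.* Let $3\delta=n^{-1/(m-1)}$. By a volume comparison, a maximal $3\delta$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $n$ points. Lifting them to a hemisphere gives $3\delta$-separated unit vectors $v_1,\dots,v_n\in\mathbb R^m$.

Let $\mathcal P$ consist of the pairs $(x,s)\in[-1,1]^n\times[-1,1]^m$ satisfying
$$\mathbf 1^Tx\le0,\qquad x^{(i)}\ge1-\frac{4}{\delta^2}\big(1-\langle s,v_i\rangle\big)\quad\text{for all }i\in[n].$$
For $s$ in the unit ball, constraint $i$ is always satisfied by $x^{(i)}=1$. It is vacuous outside the cap $\langle s,v_i\rangle\ge1-\delta^2/2$. This cap lies within $\delta$ of $v_i$, so distinct caps are at least $\delta$ apart.

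Put $r=16/(n\delta)=48\,n^{-1+1/(m-1)}$. Given a scenario, let $q_i(t)$ be the time between step $t$ and the nearest visit to cap $i$, and set
$$x_t^{(i)}=\max\{-1,\ 1-rq_i(t)\}.$$
This has ramp $r$ and satisfies each cap constraint. An entry exceeds $-1$ only if its cap is visited within time $2/r$ of step $t$. There are at most $1+4/(r\delta)=1+n/4\le n/2$ such caps, so $\mathbf 1^Tx_t\le0$. Thus $R_{\rm off}\le r$.

At demand $0$, an online algorithm has $x^{(i)}\le0$ for some $i$. The demand can then move to $v_i$ in unit time, which forces $x^{(i)}=1$. □

## 3.4 Discussion and Future Work

For convex co-generation plants in continuous time, restricting an ML model to be stateless costs only a constant factor in the ramp capacity needed for feasibility. We have not optimized this constant.

Continuous time matters here. If dispatch occurs only at integer times, visits to distinct caps are at least one time unit apart. The construction of Proposition 3 with $r=16/n$ then gives a factor $n/16$ even for $m=2$. Theorem 1 still applies in that setting.

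For fixed $m\ge3$, the worst-case factor in continuous time lies between $n^{1-1/(m-1)}/48$ and $(n+1)/2$, and its order is open. Non-convex constraints, such as minimum up-times and down-times, are outside the reach of our averaging arguments.
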